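# Equilibrium bias selects strictly complementary solutions in augmented primal–dual dynamics with sampled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which Karush–Kuhn–Tucker (KKT) point is reached by augmented primal–dual dynamics with recursively estimated constraints. We show that the vanishing bias of the multiplier signal acts as a barrier. For smooth convex problems over any closed convex cone, under a growth condition and nondegenerate constraint noise, the iterates converge almost surely to a maximally complementary KKT point. The derivatives may be exact, and the observations need only two moments. In particular, the unmodified iteration of Liu et al. converges to a strictly complementary solution of every solvable linear program. It identifies the optimal partition in finite time, and its averaged iterates have squared KKT residual of order $1/T$ in probability. With steps of order $k^{-3/4}$ and gains of order $k^{-1/2}$, the iteration finds a strictly complementary solution of every semidefinite or second order cone program that has one. Two examples show that the upper limits on the gain exponent in the general theorem are sharp.

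## 1. Introduction

The KKT points of a convex program are not equally informative. A strictly complementary point shows which constraints can be slack at an optimum and which can carry a positive multiplier. Strict complementarity is also a standard hypothesis for rank identification, local convergence rates, and asymptotic normality [7, 8, 10]. Interior point methods obtain such solutions from their barrier [3, 4]. Methods based on Euclidean projections often converge to degenerate points [5, 6]. For them, strict complementarity of the limit is an assumption that cannot be checked before the computation.

Sampling appears to make this difficulty worse. Liu et al. [1] showed that projecting a noisy constraint value biases the augmented multiplier signal, and that any noise causes a bias at a weakly active inequality. They estimated the constraints recursively and proved convergence to a random KKT point. Their theorem does not locate this point within the KKT set, and it gives no rate for the full residual.

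We show that the remaining bias determines the type of the limit. With estimation gain $\gamma_k$, the constraint estimate fluctuates on the scale $\sqrt{\gamma_k}$. Near a point that is not maximally complementary, these fluctuations cross a kink of the projection and dissipate energy at first order. The iterates cannot supply that much energy while converging to the point.

This work makes two contributions:

1. We prove almost sure convergence to a maximally complementary KKT point, for arbitrary closed convex cones and fixed sample counts. The theorem covers every solvable linear or convex quadratic program, and every semidefinite or second order cone program with a strictly complementary solution.
2. We show that the upper limits on the gain exponent are sharp. For linear programs, we obtain finite identification and a rate $1/T$ for the squared residual of the averaged iterates, without uniqueness, linear independence, or strict feasibility.

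The analysis starts from a joint energy with a correction for the estimation error. A geometric inequality then bounds all future movement by the present distance to the KKT set. Finally, a lower bound on the fluctuations of the estimate excludes degenerate limits.

## 2. Related work

Goldman and Tucker [2] proved that every solvable linear program has a strictly complementary solution. Güler and Ye [3] showed that interior point algorithms approach such solutions, and Goldfarb and Scheinberg [4] studied the semidefinite case. Among first order methods, Ding and Yang [9] study complementarity selection through a log-determinant geometry with exact data. Lu and Yang [5] and Díaz et al. [6] instead accept degenerate limits and analyze identification of the nondegenerate indices. For semidefinite programs, Kang et al. [7] and Jiang [8] obtain local linear convergence when the limit is strictly complementary. Here that property is a conclusion, and the iteration contains no explicit barrier.

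The iteration and its dissipation identity are due to Liu et al. [1], and the estimation recursion goes back to Wang et al. [11]. Averaging the positive part against a density is the smoothing of Chen and Mangasarian [12]. Its known relation to interior point paths motivates our reading of the bias as a barrier.

Noise is also known to prevent convergence to unstable points [13]. For degenerate traps, Karatapanis [14] compares the remaining variance of the iterates with the speed of the mean flow. Those arguments need noise in the escape direction. In our setting every KKT point is Lyapunov stable for the ideal dynamics, and the derivatives may be exact. The remaining variance may also be negligible relative to $\gamma_k$. Selection comes from applying a nonlinear map to a fluctuating estimate.

Several tools below are classical. The energy correction is a perturbed test function [15]. Testing against a ball of reference points is familiar from Fejér monotone sequences [22, Chapter 5]. The averaging argument follows Polyak and Juditsky [16].

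## 3. Complementarity and dissipation

### 3.1. Convex constraints and maximal complementarity

Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone with dual cone $\mathcal C$. We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\in-\mathcal K .$$
Write $J_c$ for the Jacobian of $c$ and $L(x,u)=f(x)+\langle u,c(x)\rangle$. The KKT set $\mathcal Z^\star$ consists of the pairs $(x,u)$ with $\nabla_xL(x,u)=0$, $c(x)\in-\mathcal K$, $u\in\mathcal C$, and $\langle u,c(x)\rangle=0$.

**Assumption 3.1 (Convexity and regularity).** The functions $f$ and $\langle u,c(\cdot)\rangle$, $u\in\mathcal C$, are convex. The derivatives $\nabla f$ and $J_c$ are globally Lipschitz, $J_c$ is bounded, and $\mathcal Z^\star\ne\varnothing$.

Then $\mathcal Z^\star$ is the set of saddle points of $L$, so it is a product of two closed convex sets. Let $f_*$ be the optimal value. For $q=(x_q,u_q)\in\mathcal Z^\star$, put $c_q=c(x_q)$. A point $p\in\mathcal Z^\star$ is *maximally complementary* if
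$$\mathcal C\cap c_p^\perp\subseteq c_q^\perp\quad\text{and}\quad \mathcal K\cap u_p^\perp\subseteq u_q^\perp\qquad\text{for every }q\in\mathcal Z^\star. \tag{3.1}$$
For componentwise inequalities, this says that the slack and the multiplier have the largest possible supports. For a semidefinite constraint, it says that both have the largest possible rank.

Call $\mathcal K$ *standard* if $\mathcal K=\{0\}^{m_e}\times\mathcal K_0$, where $\mathcal K_0$ is a product of half-lines, second order cones, and positive semidefinite cones. A KKT point $q$ is then *strictly complementary* if the $\mathcal K_0$ component of $u_q-c_q$ lies in the interior of $\mathcal K_0$.

If such a point $q$ exists, every maximally complementary point $p$ is strictly complementary. Otherwise, self-duality gives a nonzero $h\in\mathcal K_0$ orthogonal to $u_p-c_p$, and hence to both $u_p$ and $c_p$. By (3.1), $h$ is orthogonal to $u_q-c_q$, which is impossible.

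### 3.2. Dissipation and its growth

Let $P$ be the Euclidean projection onto $\mathcal C$ and fix $\kappa>0$. For $z=(x,u)\in\mathbb R^{n+m}$, define
$$\lambda(z)=P(u+c(x)),\qquad d(z)=\lambda(z)-u,\qquad G(z)=\nabla f(x)+J_c(x)^\top\lambda(z),$$
$$F(z)=(-G(z),\kappa d(z)),\qquad \mathcal R(z)=\|G(z)\|^2+\|d(z)\|^2 .$$
The zero set of $F$ is $\mathcal Z^\star$ [1, Proposition 3.2]. The augmented Lagrangian
$$\mathcal L(z)=f(x)+\tfrac12\|\lambda(z)\|^2-\tfrac12\|u\|^2$$
has partial gradients $G$ and $d$, and equals $f_*$ on $\mathcal Z^\star$. The augmentation matrix $D$ of [1] reduces to the identity on replacing $(u,c,\mathcal K)$ by $(D^{-1/2}u,D^{1/2}c,D^{1/2}\mathcal K)$. This change preserves (3.1).

Joint states carry the inner product $\langle z,z'\rangle=\langle x,x'\rangle+\kappa^{-1}\langle u,u'\rangle$. Let $\delta(z)$ be the distance from $z$ to $\mathcal Z^\star$. The map $\lambda$ is Lipschitz, and
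$$J_c(x')^\top\lambda'-J_c(x)^\top\lambda=J_c(x')^\top(\lambda'-\lambda)+(J_c(x')-J_c(x))^\top\lambda .$$
Consequently,
$$\|F(z')-F(z)\|\le C_R\|z'-z\|\qquad\text{for }\|z\|\le R\text{ and all }z'. \tag{3.2}$$

For $q\in\mathcal Z^\star$, define
$$\mathscr D_q(z)=-\langle z-q,F(z)\rangle,\qquad \Phi_q(s)=-\langle Ps,c_q\rangle-\langle u_q,s-Ps\rangle .$$
The dissipation $\mathscr D_q$ is affine in $q$. The function $\Phi_q$ is Lipschitz, and both of its terms are nonnegative because $s-Ps\in-\mathcal K$.

**Lemma 3.2 (Dissipation bound; compare [1, Lemma 3.3]).** For all $z\in\mathbb R^{n+m}$,
$$\mathscr D_q(z)\ge\|d(z)\|^2+\Phi_q(u+c(x)).$$

*Proof.* Put $\nu=u+c(x)-\lambda$. Then $\langle\lambda,\nu\rangle=0$ and $d=c(x)-\nu$. Convexity of $L(\cdot,\lambda)$ gives
$$\begin{aligned}\mathscr D_q(z)&\ge L(x,\lambda)-L(x_q,\lambda)-\langle\lambda-u_q,c(x)-\nu\rangle+\|d\|^2\\&=L(x,u_q)-f_*+\Phi_q(u+c(x))+\|d\|^2 .\end{aligned}$$
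Finally, $L(x,u_q)\ge f_*$. ∎

We use two growth conditions. Each is required on every bounded subset of $\mathbb R^{n+m}$, with a constant depending on the subset:
$$\delta(z)^2\le C\,\mathcal R(z), \tag{EB}$$
$$\delta(z)^2\le C\,\bigl(\mathcal R(z)+\mathscr D_{q_\circ}(z)\bigr)\quad\text{for some fixed }q_\circ\in\mathcal Z^\star. \tag{QG}$$
The first is the usual KKT error bound. The second is weaker and accommodates curved cones.

**Proposition 3.3 (Quadratic conic programs).** Let $f$ be convex quadratic, possibly linear, let $c$ be affine, and let $\mathcal Z^\star\neq\varnothing$.

1. If $\mathcal K$ is polyhedral, then (EB) holds.
2. If $\mathcal K$ is standard and a strictly complementary point exists, then (QG) holds.

Appendix A derives this from classical error bounds.

## 4. Selection by sampled constraints

### 4.1. Iteration and observations

The iteration of [1] maintains an estimate $y_k$ of $c(x_k)$:
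$$\begin{aligned}s_k&=u_k+y_k,\qquad \lambda_k=Ps_k,\\ x_{k+1}&=x_k-\alpha_k(\hat g_k+\hat J_k^\top\lambda_k),\\ u_{k+1}&=u_k+\kappa\alpha_k(\lambda_k-u_k),\\ y_{k+1}&=(1-\gamma_k)y_k+\gamma_k\bigl(c(x_{k+1})+\varepsilon_{k+1}\bigr).\end{aligned} \tag{4.1}$$
Write $z_k=(x_k,u_k)$ and $e_k=y_k-c(x_k)$. Let $\mathcal F_k$ be the history up to $(z_k,y_k)$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$.

**Assumption 4.1 (Conditional observations).** Given $\mathcal F_k$, the observations $\hat g_k$ and $\hat J_k$ have means $\nabla f(x_k)$ and $J_c(x_k)$. Given $\mathcal F_k$, $\hat g_k$, and $\hat J_k$, the error $\varepsilon_{k+1}$ has mean zero. The three conditional variances are bounded by a constant. The initial states are square integrable and $u_0\in\mathcal C$.

Assumptions 3.1 and 4.1 are the hypotheses of [1]. We add one condition on the noise.

**Assumption 4.2 (Nondegenerate constraint noise).** There is $\sigma_0>0$ such that $\mathbb E_k|\langle w,\varepsilon_{k+1}\rangle|\ge\sigma_0\|w\|$ for all $k$ and all $w\in\mathbb R^m$.

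This holds for fresh, identically distributed errors with nonsingular covariance. It can always be enforced by adding independent Gaussian noise of arbitrarily small fixed variance to the constraint observations. Some noise is necessary, since with exact observations the iteration can rest at any KKT point.

### 4.2. Selection theorem

Take $0<\alpha_0\le1/\kappa$, $0<\gamma_0\le1$, $\tau_0\ge1$, and
$$\alpha_k=\alpha_0(1+k/\tau_0)^{-a},\qquad\gamma_k=\gamma_0(1+k/\tau_0)^{-b},\qquad 0<b<a<1 .$$

**Theorem 4.3 (Almost sure maximal complementarity).** Let Assumptions 3.1, 4.1, and 4.2 hold, and let
$$2(1-a)\le b\le 2a-1. \tag{4.2}$$
Then $z_k$ converges almost surely to a random point $p\in\mathcal Z^\star$. This point is almost surely maximally complementary in each of the following cases:

- **(a)** (EB) holds;
- **(b)** (QG) holds and $b=2(1-a)$.

The exponents of [1] are $a=\frac34+\vartheta$ and $b=\frac12+\vartheta$ with $0<\vartheta<\frac14$. All of them satisfy (4.2). Case (b) includes $(a,b)=(\frac34,\frac12)$. The theorem is proved in Section 5.

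The next two results use the filtered noise
$$\omega_0=0,\qquad\omega_{k+1}=(1-\gamma_k)\omega_k+\gamma_k\varepsilon_{k+1}.$$
It is a weighted sum of the errors. The sum $v_k$ of its squared weights satisfies $v_{k+1}=(1-\gamma_k)^2v_k+\gamma_k^2$, so $v_k=O(\gamma_k)$.

**Corollary 4.4 (Strict complementarity and identification).** Let $f$ be convex quadratic, $c$ affine, and $\mathcal K$ standard. Suppose a strictly complementary point exists, as it does for every solvable linear program [2]. Let Assumptions 4.1 and 4.2 and condition (4.2) hold, with $b=2(1-a)$ if $\mathcal K$ is not polyhedral. Then $p$ is almost surely strictly complementary.

Suppose also that $b>1/2$, or that $\sup_k\mathbb E\|\varepsilon_k\|^r<\infty$ for some $r>2/b$. Then, almost surely for all large $k$, each scalar inequality block and each semidefinite block of $\lambda_k$ has the largest rank attained by an optimal multiplier.

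*Proof.* The first assertion follows from Theorem 4.3 and Proposition 3.3. For the second, $x_k\to x_p$ and $\sum_k\gamma_k=\infty$ give $y_k-\omega_k\to c_p$. If $b>1/2$, the martingale $\sum_k\gamma_k\varepsilon_{k+1}$ converges, so $\omega_k\to0$ by Kronecker's lemma. Under the moment condition, Burkholder's inequality gives $\mathbb E\|\omega_k\|^r=O(\gamma_k^{r/2})$. This is summable, so again $\omega_k\to0$.

Thus $s_k\to u_p+c_p$. This limit is nonsingular in the stated blocks, and $P$ retains exactly the positive eigenvalues. ∎

### 4.3. Degenerate limits for faster decreasing gains

**Proposition 4.5 (Sharpness).** In each case below there is an instance satisfying Assumptions 3.1, 4.1, and 4.2 that has a strictly complementary point, but for which $z_k$ converges with positive probability to a KKT point that is not strictly complementary.

1. If $b>2a-1$, the instance can be a linear program.
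2. If $b>2(1-a)$, the instance can satisfy (QG) and have exact derivatives.

*Proof.* Take $\mathcal K=\mathbb R_+$, an exact Jacobian, $u_0=0$, $y_0=c(x_0)$, and independent errors $\varepsilon_k=\pm\sigma$ with equal probability. Let $\ell_k\downarrow0$ satisfy $\inf_k(k+1)^\varrho\ell_k>0$ for some $\varrho<b/2$.

Hoeffding's inequality and a union bound show that, for small $\sigma$, the event $\{\omega_k<\ell_k\text{ for all }k\}$ has positive probability. Suppose that the primal recursion with zero multipliers gives $c(x_k)=-\ell_k$. On this event, induction gives $y_k\le-\ell_k+\omega_k<0$ and $\lambda_k=u_k=0$. Hence (4.1) follows that recursion.

For part 1, take $f=0$, $c(x)=x$, and $x_0=-1$. Choose $\max\{0,a-\frac12\}<\varrho<b/2$, and set $\ell_k=(k+1)^{-\varrho}$ and $g_k=(\ell_k-\ell_{k+1})/\alpha_k$. Independently of everything else, let $\hat g_k=-g_k$ with probability $1/(1+g_k^2)$ and $\hat g_k=1/g_k$ otherwise. These observations have mean zero and variance one. Since $\sum_kg_k^2<\infty$, the first value occurs for all $k$ with positive probability, and then $x_k=-\ell_k$. The limit is $(0,0)$, whereas $(-1,0)$ is strictly complementary.

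For part 2, write $x=(x^1,x^2)$ and take
$$f(x)=\psi(x^1)+\psi(x^2),\qquad \psi'(r)=\min\{[r]_+,1\}^2,\qquad c(x)=x^1-2x^2 .$$
Here the superscripts on $x$ are coordinates. The KKT set is $\{x\le0:c(x)\le0\}\times\{0\}$, and $q_\circ=((-3,-1),0)$ is strictly complementary. Direct calculation gives
$$\mathscr D_{q_\circ}=\langle x-x_{q_\circ},\nabla f(x)\rangle+\lambda+d^2\ge\psi'(x^1)+\psi'(x^2)+\lambda+d^2 .$$
Since $[c(x)]_+\le|d|$ and $|u|\le\lambda+|d|$, Hoffman's bound [23] gives (QG).

Start from $x_0=(\ell_0,\ell_0)$ with $\ell_0=\min\{1,1/(2\alpha_0)\}$. With zero multipliers, $x_k=(\ell_k,\ell_k)$ and $\ell_{k+1}=\ell_k-\alpha_k\ell_k^2$. Hence $1/\ell_{k+1}-1/\ell_k\in[\alpha_k,2\alpha_k]$, and we may take $\varrho=1-a$. The limit has $c(x)=u=0$. ∎

## 5. Convergence analysis

Assume (4.2) from now on. Put $\theta_k=\alpha_k/\gamma_k$ and $t_k=k\alpha_k$. Then $\theta_k$ decreases to zero polynomially, $t_k\to\infty$, and
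$$\theta_kt_k\le C,\qquad t_k^2\gamma_k\le C,\qquad\sum_{j\ge k}\alpha_j\gamma_j\le Ct_k\gamma_k\qquad(k\ge1). \tag{5.1}$$
In case (b), $t_k^2\gamma_k$ is also bounded away from zero.

Define the shifted state $\hat z_k=(x_k,u_k+e_k)$, so that $\lambda(\hat z_k)=\lambda_k$. The iteration becomes
$$z_{k+1}=z_k+\alpha_kF(\hat z_k)+\alpha_k(-\xi_k,\kappa e_k), \tag{5.2}$$
where the derivative noise satisfies $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le C(1+\|\lambda_k\|^2)$.

Let $q_k$ be the projection of $z_k$ onto $\mathcal Z^\star$, and let $\delta_k=\delta(z_k)$. Fix a large radius $R$. For $k\le\infty$, let $\chi_k$ be the indicator of $\{\|z_j\|\le R\text{ for all }j\le k\}$. When $\chi_k=1$, we have $\|q_k\|\le3R$. The positive constants $C$, $\mu$, and $k_0$ may depend on $R$, but not on $k$.

We use two martingale results.

- *Robbins–Siegmund* [20]: if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le(1+a_k)X_k-b_k+a_k'$ with $\sum_k(a_k+a_k')<\infty$, then almost surely $X_k$ converges and $\sum_kb_k<\infty$.
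- *Burkholder* [21]: for $1<r<\infty$, the $L^r$ norms of a sum of martingale differences and of its square function are comparable, with constants depending only on $r$.

### 5.1. A corrected joint energy

For $q\in\mathcal Z^\star$, define
$$V_{q,k}=\tfrac12\|z_k-q\|^2,\qquad W_{q,k}=V_{q,k}+\theta_k\langle u_k-u_q,y_k-c_q\rangle+2\theta_k\|e_k\|^2 .$$
The middle term cancels the part of the drift that is linear in $e_k$.

**Lemma 5.1 (Joint drift).** Let $\eta_k=\alpha_k^2+\theta_k/k$, which is summable. Uniformly over $q\in\mathcal Z^\star$ with $\|q\|\le3R$, and for $k\ge k_0$,
$$\tfrac12V_{q,k}+\theta_k\|e_k\|^2\le W_{q,k}\le2V_{q,k}+3\theta_k\|e_k\|^2, \tag{5.3}$$
$$\mathbb E_k\|e_{k+1}\|^2\le(1-\gamma_k)\|e_k\|^2+C\gamma_k\theta_k^2(V_{q,k}+\|e_k\|^2)+C\gamma_k^2, \tag{5.4}$$
$$\mathbb E_kW_{q,k+1}\le(1+C\eta_k)W_{q,k}-\tfrac12\alpha_k\bigl(\mathscr D_q(\hat z_k)+\|e_k\|^2\bigr)+C\alpha_k\gamma_k. \tag{5.5}$$

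*Proof.* We omit the indices $q$ and $k$ where possible. Set $S=V+\|e\|^2$, $\hat d=d(\hat z_k)$, and $B_k=\langle u_k-u_q,y_k-c_q\rangle$. Since $\|y_k-c_q\|\le C\sqrt V+\|e\|$, we have $|B_k|\le CV+\|e\|^2$. This proves (5.3).

By (3.2), $\|F(\hat z_k)\|^2\le CS$. Also $\mathbb E_k\|\xi_k\|^2\le C(1+S)$. The increment $h=c(x_k)-c(x_{k+1})$ therefore satisfies
$$\mathbb E_k\|h\|^2\le C\alpha^2(1+S),\qquad\|\mathbb E_kh\|\le C\alpha(\sqrt S+\alpha).$$
For $S\ge1$, the second bound follows from the first. For $S<1$, it follows from Taylor's formula and $\mathbb E_k\xi_k=0$.

Since $e_{k+1}=(1-\gamma)(e+h)+\gamma\varepsilon_{k+1}$, Young's inequality gives
$$\mathbb E_k\|e_{k+1}\|^2\le(1-\gamma)^2\bigl[(1+\gamma)\|e\|^2+\gamma^{-1}\|\mathbb E_kh\|^2+\mathbb E_k\|h\|^2\bigr]+C\gamma^2 .$$
This proves (5.4).

Expanding the square in (5.2) gives
$$\mathbb E_kV_{k+1}\le V-\alpha\mathscr D_q(\hat z_k)-\alpha\langle e,\hat d\rangle+\alpha\langle u_k-u_q,e\rangle+C\alpha^2(1+S).$$
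Next, $u_{k+1}-u_k=\kappa\alpha(\hat d+e)$ is $\mathcal F_k$-measurable, and $\mathbb E_k(y_{k+1}-y_k)=-\gamma(e+\mathbb E_kh)$. Hence
$$\theta\,\mathbb E_kB_{k+1}\le\theta B_k-\alpha\langle u_k-u_q,e\rangle+C\alpha\theta(\|\hat d\|+\|e\|)\sqrt S+C\alpha^2(1+S).$$
Replacing $\theta_k$ by $\theta_{k+1}$ on the left costs at most $C(\theta/k)(S+\gamma^2)$.

Add these two inequalities and $2\theta_k$ times (5.4). The terms $\langle u_k-u_q,e\rangle$ cancel. For the other cross terms, use $\|\hat d\|^2\le\mathscr D_q(\hat z_k)$ and
$$\|e\|\|\hat d\|+C\theta(\|\hat d\|+\|e\|)\sqrt S\le\tfrac12\|\hat d\|^2+\tfrac54\|e\|^2+C\theta^2S .$$
By (5.1), $\alpha\theta^2\le C\theta/k$. We obtain
$$\mathbb E_kW_{k+1}\le W-\tfrac12\alpha\mathscr D_q(\hat z_k)-\tfrac34\alpha\|e\|^2+C\eta_kS+C\alpha\gamma .$$
Since $\eta_k=o(\alpha_k)$ and $V\le2W$, this proves (5.5). ∎

**Lemma 5.2 (Tail estimate and point convergence).** Let $k\ge k_0$. Let $q\in\mathcal Z^\star$ be $\mathcal F_k$-measurable, with $\|q\|\le3R$ when $\chi_k=1$. Then
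$$\begin{aligned}&\sup_{j\ge k}\mathbb E[\chi_jW_{q,j}]+\sum_{j\ge k}\alpha_j\mathbb E\bigl[\chi_j\bigl(\mathscr D_q(\hat z_j)+\mathcal R(\hat z_j)+\|e_j\|^2\bigr)\bigr]\\&\qquad\le C\bigl(\mathbb E[\chi_kW_{q,k}]+t_k\gamma_k\bigr).\end{aligned} \tag{5.6}$$
Moreover, almost surely $\theta_k\|e_k\|^2\to0$ and $z_k\to p\in\mathcal Z^\star$.

*Proof.* All states are square integrable at each finite time, by induction. Inequality (3.2) and Taylor's formula give $|\mathcal L(z_j)-f_*|\le CV_{q,j}$. When $\chi_j=1$, they also give $\|F(\hat z_j)-F(z_j)\|\le C\|e_j\|$ and
$$\mathbb E_j\mathcal L(z_{j+1})\le\mathcal L(z_j)-\tfrac12\alpha_j\|G(\hat z_j)\|^2+C\alpha_j\bigl(\|d(\hat z_j)\|^2+\|e_j\|^2\bigr)+C\alpha_j^2 .$$
For a small fixed $\epsilon>0$, the variable $\widetilde W_j=W_{q,j}+\epsilon(\mathcal L(z_j)-f_*)$ lies between $W_{q,j}/2$ and $2W_{q,j}$. When $\chi_j=1$, it satisfies
$$\mathbb E_j\widetilde W_{j+1}\le(1+C\eta_j)\widetilde W_j-\mu\alpha_j\bigl(\mathscr D_q(\hat z_j)+\mathcal R(\hat z_j)+\|e_j\|^2\bigr)+C\alpha_j\gamma_j .$$
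Multiply by $\chi_j\ge\chi_{j+1}$, take expectations, and iterate. This proves (5.6).

For fixed $q$, the Robbins–Siegmund theorem and (5.5) show that $W_{q,k}$ converges and $\sum_k\alpha_k\|e_k\|^2<\infty$. In particular, $z_k$ is bounded. Applied to $\theta_k$ times (5.4), the same theorem shows that $\theta_k\|e_k\|^2$ converges. Its limit is zero because $\liminf\|e_k\|=0$. Thus $V_{q,k}$ converges. This holds simultaneously on a countable dense subset of $\mathcal Z^\star$, and hence on all of $\mathcal Z^\star$.

By (5.6), with $R$ arbitrarily large, $\mathcal R(\hat z_k)+\|e_k\|^2\to0$ along a subsequence. Some accumulation point $p$ therefore belongs to $\mathcal Z^\star$. Since $V_{p,k}$ converges, $z_k\to p$. ∎

In particular, $\mathbb P(\chi_\infty=1)\to1$ as $R\to\infty$. We write $X_k=O_{\mathbb P}(\beta_k)$ when $X_k/\beta_k$ is bounded in probability as $k\to\infty$. This follows whenever $\mathbb E[\chi_\infty|X_k|]\le C\beta_k$ for every large $R$ and all $k\ge k_0$.

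### 5.2. Remaining movement of the iterates

Assume case (a) or (b) of Theorem 4.3, and take $R\ge\|q_\circ\|$ in case (b). Define
$$N_k=\sum_{j\ge k}\alpha_j(-\xi_j,\kappa e_j),\qquad Y_k=\|N_k\|+\sum_{j\ge k}\alpha_j\bigl(\mathscr D_{q_k}(\hat z_j)+\mathcal R(\hat z_j)+\|e_j\|^2\bigr).$$

**Lemma 5.3 (Error scales).** The series $N_k$ converges almost surely. For $k\ge k_0$,
$$\mathbb E[\chi_k\delta_k^2]\le Ct_k\gamma_k,\qquad\mathbb E[\chi_k\|e_k\|^2]\le C\gamma_k,\qquad\mathbb E[\chi_\infty Y_k]\le C\sqrt{\gamma_k}.$$
In case (a), also $\sum_{j=k}^{2k}\mathbb E[\chi_j\delta_j^2]\le Ck\gamma_k$.

*Proof.* When $\chi_j=1$,
$$\delta_j^2\le C\bigl(\mathcal R(\hat z_j)+\|e_j\|^2+\mathscr D_{q_\circ}(\hat z_j)\bigr), \tag{5.7}$$
where the last term is absent in case (a). For $\|e_j\|\le1$, apply the growth condition at $\hat z_j$. For $\|e_j\|>1$, use boundedness of $\delta_j$.

Let $\Lambda_k=\mathbb E[\chi_k(\delta_k^2+\theta_k\|e_k\|^2)]$. Taking $q=q_k$ in (5.6) gives
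$$\Lambda_j\le C(\Lambda_k+t_k\gamma_k)\qquad(j\ge k). \tag{5.8}$$
In case (a), (5.6) and (5.7) also give $\sum_{j\ge k}\alpha_j\Lambda_j\le C(\Lambda_k+t_k\gamma_k)$. In case (b), the choice $q=q_\circ$ gives $\sum_j\alpha_j\Lambda_j\le C$.

Apply (5.8) from the index minimizing $\Lambda_j$ on $[k,2k]$. This yields
$$\Lambda_{2k}\le C(\Lambda_k/t_k+t_k\gamma_k)\ \text{ in case (a)},\qquad\Lambda_{2k}\le C(1/t_k+t_k\gamma_k)\ \text{ in case (b)}.$$
We have $t_k\to\infty$, and $1/t_k\le Ct_k\gamma_k$ in case (b). Thus $\Lambda_k\le Ct_k\gamma_k$ along powers of two, and then for all $k$ by (5.8). The last assertion of the lemma now follows from the sum bound in case (a).

Taking $q=q_k$ in (5.4) and using (5.1) gives
$$\mathbb E[\chi_{k+1}\|e_{k+1}\|^2]\le(1-\gamma_k/2)\,\mathbb E[\chi_k\|e_k\|^2]+C\gamma_k^2 .$$
Since $\gamma_k-\gamma_{k+1}=o(\gamma_k^2)$, induction proves the bound on $e_k$.

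By (5.6), the sum in $Y_k$ contributes at most $Ct_k\gamma_k\le C\sqrt{\gamma_k}$ to $\mathbb E[\chi_\infty Y_k]$. To treat $N_k$, use the identity
$$\alpha_je_j=\theta_j(y_j-y_{j+1})+\alpha_j\bigl(c(x_{j+1})-c(x_j)\bigr)+\alpha_j\varepsilon_{j+1}. \tag{5.9}$$
The martingale series $\sum_j\alpha_j\varepsilon_{j+1}$ and $\sum_j\alpha_j\chi_j\xi_j$ converge. Their tails have mean square at most $Ck\alpha_k^2=C\theta_kt_k\gamma_k\le C\gamma_k$.

The other two series converge by summation by parts, because $c(x_j)$ is bounded and $\|y_j\|=O(\theta_j^{-1/2})$ almost surely. To bound their tails, subtract $c_{q_k}$ from $y_j$ and from $c(x_j)$ before summing by parts. On $\{\chi_\infty=1\}$, these differences have $L^2$ norm at most $C\sqrt{t_k\gamma_k}$ for all $j\ge k$, by (5.6) and the bound on $e_j$. The tails therefore have $L^2$ norm at most $C\theta_k\sqrt{t_k\gamma_k}\le C\sqrt{\gamma_k}$ on that event. ∎

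The next lemma passes from the distance to the KKT set to the distance to the limit. It holds path by path, so its reference points may depend on $p$.

**Lemma 5.4 (Movement bound).** Fix $q\in\mathcal Z^\star$. There is an almost surely finite random variable $\Xi$ such that, for all sufficiently large $k$,
$$\|z_k-p\|+\sum_{j\ge k}\alpha_j\mathscr D_q(\hat z_j)\le\Xi\,(\delta_k+Y_k). \tag{5.10}$$

*Proof.* Let $\mathcal V$ be the linear space parallel to the affine hull of $\mathcal Z^\star$, and let
$$\mathcal T=\{v\in\mathcal V:\langle v,z-p\rangle\ge0\text{ for all }z\in\mathcal Z^\star\}.$$
This cone meets $\operatorname{ri}\mathcal Z^\star-p$. Otherwise, separation gives a nonzero $w\in\mathcal V$ whose inner products are nonnegative on $\mathcal Z^\star-p$ and nonpositive on $\mathcal T$. The first property says $w\in\mathcal T$, and the second then gives $\|w\|^2\le0$.

Choose $q'\in\operatorname{ri}\mathcal Z^\star$ with $q'-p\in\mathcal T$. For sufficiently small $\beta\in(0,1)$, every $q''\in q'+\mathcal V$ with $\|q''-q'\|\le\beta$ has the form $\beta q+(1-\beta)\tilde q$ with $\tilde q\in\mathcal Z^\star$. For such a point, $\mathscr D_{q''}\ge\beta\mathscr D_q$.

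Put $w_k=q_k-p$. Take $q''=q'+\beta w_k/\|w_k\|$, or $q''=q'$ if $w_k=0$. Since $q'-p\in\mathcal T$,
$$\langle q''-q_k,w_k\rangle\ge\beta\|w_k\|-\|w_k\|^2 .$$
Summing (5.2) gives $\sum_{j\ge k}\alpha_jF(\hat z_j)=p-z_k-N_k$. Because the dissipation is affine in its reference point,
$$\sum_{j\ge k}\alpha_j\mathscr D_{q''}(\hat z_j)=\sum_{j\ge k}\alpha_j\mathscr D_{q_k}(\hat z_j)-\langle q''-q_k,\,w_k+(z_k-q_k)+N_k\rangle .$$
Consequently,
$$\beta\sum_{j\ge k}\alpha_j\mathscr D_q(\hat z_j)+\beta\|w_k\|-\|w_k\|^2\le(1+\|q''-q_k\|)(\delta_k+Y_k).$$
Now $w_k\to0$, the factor $\|q''-q_k\|$ is bounded, and $\|z_k-p\|\le\|w_k\|+\delta_k$. This proves (5.10). Taking the least admissible positive integer makes $\Xi$ measurable. ∎

**Lemma 5.5 (Concentration near the limit).** As $k\to\infty$ through powers of two,
$$Z_k:=\frac1{k\sqrt{\gamma_k}}\sum_{j=k}^{2k-1}\bigl(\|z_j-p\|+\|e_j\|\bigr)=O_{\mathbb P}(1).$$

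*Proof.* Put
$$M_k=\frac1{k\gamma_k}\sum_{j=k}^{2k-1}\delta_j^2,\qquad\bar Y_k=\frac1{k\sqrt{\gamma_k}}\sum_{j=k}^{2k-1}Y_j .$$
By Lemmas 5.3 and 5.4, it suffices to show $M_k=O_{\mathbb P}(1)$. In case (a), this is the last assertion of Lemma 5.3.

In case (b), work on $\{\chi_\infty=1\}$. Below, $\Xi_1,\Xi_2,\Xi_3$ are finite random constants. Combining (5.7) with (5.10) for $q=q_\circ$ gives
$$\sum_{j\ge i}\alpha_j\delta_j^2\le\Xi_1(\delta_i+Y_i)$$
for all large $i$. Average over $i\in[k,2k)$. The left side is at least $\mu t_k\gamma_kM_{2k}$, and $t_k\gamma_k$ is comparable to $\sqrt{\gamma_k}$. Hence, for all large $k$,
$$M_{2k}\le\Xi_2\bigl(\sqrt{M_k}+\bar Y_k\bigr)\le\tfrac12M_k+\Xi_3(1+\bar Y_k).$$
Iteration gives, almost surely on this event,
$$M_{2^l}\le o(1)+\Xi_3\sum_{i<l,\ 2^i\ge k_0}2^{i+1-l}(1+\bar Y_{2^i}).$$
By Lemma 5.3, the last sum has bounded expectation on $\{\chi_\infty=1\}$. Letting $R\to\infty$ proves the claim. ∎

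### 5.3. Fluctuations of the constraint estimate

The following lemma is the only place in the proof of Theorem 4.3 where Assumption 4.2 is used.

**Lemma 5.6 (Accessible fluctuations).** Fix $g\in\mathbb R^m$ and $0<A_0\le A_1$. There are $\pi>0$ and $H_0$ with the following property. For all $j$, all $H\ge H_0$, and all deterministic weights $a_l\in[A_0/\sqrt H,A_1/\sqrt H]$,
$$\mathbb P\Bigl(\Bigl\|\sum_{l=j}^{j+H-1}a_l\varepsilon_{l+1}-g\Bigr\|\le1\ \Big|\ \mathcal F_j\Bigr)\ge\pi .$$

*Proof.* Divide the indices into $J$ consecutive groups, each of size between $H/(2J)$ and $2H/J$. Put $\rho=J^{-1/2}$. The constants below do not depend on $J$.

Condition on the history before one group, and let $U$ be its weighted sum. Let $w$ be a unit vector determined by that history, and put $X=\langle w,U\rangle$. Then $\mathbb E\|U\|^2\le C\rho^2$. Burkholder's inequality, Jensen's inequality, and Assumption 4.2 give
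$$C\|X\|_{L^{3/2}}\ge\mathbb E\Bigl(\sum_la_l^2\langle w,\varepsilon_{l+1}\rangle^2\Bigr)^{1/2}\ge\sigma_0\Bigl(\sum_la_l^2\Bigr)^{1/2}\ge\mu\rho .$$
Since $(\mathbb E|X|^{3/2})^2\le\mathbb E|X|\,\mathbb EX^2$ and $\mathbb EX=0$, the mean $\mathbb E[X]_+$ is at least a constant multiple of $\rho$. The Paley–Zygmund and Chebyshev inequalities now give positive constants $\mu_1\le C_1$ and $\pi_1$ with
$$\mathbb P\bigl(\langle w,U\rangle\ge\mu_1\rho,\ \|U\|\le C_1\rho\bigr)\ge\pi_1 .$$

Let $r$ be $g$ minus the sum of the preceding groups. Choose $w=r/\|r\|$, or any unit vector if $r=0$. On the displayed event,
$$\|r-U\|^2\le\|r\|^2-2\mu_1\rho\|r\|+C_1^2\rho^2 .$$
Distinguishing whether $\|r\|\ge C_1^2\rho/\mu_1$, we get
$$\|r-U\|\le\max\{\|r\|-\mu_1\rho/2,\ C_2\rho\},\qquad C_2=C_1+C_1^2/\mu_1 .$$
All $J$ events occur with conditional probability at least $\pi_1^J$. The final error is then at most $\max\{\|g\|-\mu_1\sqrt J/2,\ C_2/\sqrt J\}$. Choose $J$ so that this is at most one, and take $H_0=J$. ∎

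### 5.4. From fluctuations to complementarity

*Proof of Theorem 4.3.* Lemma 5.2 gives convergence. By continuity, it suffices to check (3.1) on a countable dense set of reference points. Fix one such point $q$. Let $\Phi$ be a positive multiple of $\Phi_q$ that is $1$-Lipschitz, and put $s_\infty=u_p+c_p$.

**Step 1: failure of (3.1) produces a kink.** If $v\in\mathcal C\cap c_p^\perp$, Moreau's decomposition gives $P(s_\infty+\tau v)=u_p+\tau v$ for $\tau\ge0$. Hence
$$\Phi_q(s_\infty+\tau v)\ge\tau\langle v,-c_q\rangle .$$
If $v\in\mathcal K\cap u_p^\perp$, then $P(s_\infty-\tau v)=u_p$, and
$$\Phi_q(s_\infty-\tau v)\ge\tau\langle v,u_q\rangle .$$
When (3.1) fails for $q$, one of these slopes is positive. By rescaling and the Lipschitz property, there is then $h\in\mathbb Q^m$ for which the event
$$\mathcal E_h=\{\Phi(s_\infty+\tau h)\ge\tau\text{ for all }\tau\ge0\}$$
occurs. It remains to prove $\mathbb P(\mathcal E_h)=0$ for each fixed $h$.

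**Step 2: the signal over one estimation window.** Let $k$ be a large power of two and $H=\lceil1/\gamma_k\rceil\le k$. For $j\in[k,2k)$ and $l\in[j,j+H)$, put
$$\beta_j=\prod_{i=j}^{j+H-1}(1-\gamma_i),\qquad w_{jl}=\gamma_l\prod_{i=l+1}^{j+H-1}(1-\gamma_i).$$
Then $\beta_j+\sum_lw_{jl}=1$ and $\mu\gamma_k\le w_{jl}\le\gamma_k$. Unrolling the estimation recursion gives $s_{j+H}=m_j+\Omega_j+r_j$, where
$$m_j=u_j+c(x_j)+\beta_je_j,\qquad\Omega_j=\sum_lw_{jl}\varepsilon_{l+1},$$
$$r_j=u_{j+H}-u_j+\sum_lw_{jl}\bigl(c(x_{l+1})-c(x_j)\bigr).$$
The vector $m_j$ is $\mathcal F_j$-measurable, and $\|r_j\|\le C\max_{j\le l\le j+H}\|z_l-z_j\|$.

When $\chi_l=1$, (3.2) gives $\|F(\hat z_l)\|\le C(\delta_l+\|e_l\|)$. Thus (5.2), Lemma 5.3, and Doob's inequality yield
$$\mathbb E[\chi_\infty\|r_j\|]\le C\alpha_k\bigl(H\sqrt{t_k\gamma_k}+\sqrt H\bigr)\le C\sqrt{\theta_k\gamma_k}.$$
Lemmas 3.2, 5.3, and 5.4 also give $\sum_{j\ge k}\alpha_j\Phi(s_j)=O_{\mathbb P}(\sqrt{t_k\gamma_k})$. Together, these estimates show that
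$$\frac1{k\sqrt{\gamma_k}}\sum_{j=k}^{2k-1}\bigl(\Phi(s_{j+H})+\|r_j\|\bigr)=O_{\mathbb P}\bigl(t_k^{-1/2}+\theta_k^{1/2}\bigr). \tag{5.11}$$
The right side tends to zero.

**Step 3: the kink is rarely within reach.** Fix $M>2$ and define
$$\mathcal A_j=\{\Phi(m_j+M\sqrt{\gamma_k}\,h)\ge2\sqrt{\gamma_k}\},\qquad\mathcal B_j=\{\|\Omega_j-M\sqrt{\gamma_k}\,h\|\le\sqrt{\gamma_k}\}.$$
On $\mathcal A_j\cap\mathcal B_j$, the Lipschitz property gives $\Phi(s_{j+H})+\|r_j\|\ge\sqrt{\gamma_k}$. By (5.11), the fraction of indices $j\in[k,2k)$ for which both events occur tends to zero in probability. Being bounded, it also tends to zero in mean.

Now $\mathcal A_j\in\mathcal F_j$, and Lemma 5.6 gives $\mathbb P(\mathcal B_j\mid\mathcal F_j)\ge\pi>0$, with $\pi$ independent of $j$ and $k$. Therefore
$$\frac1k\sum_{j=k}^{2k-1}\mathbb P(\mathcal A_j)\longrightarrow0. \tag{5.12}$$

**Step 4: a degenerate limit keeps the kink within reach.** On $\mathcal E_h\setminus\mathcal A_j$,
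$$(M-2)\sqrt{\gamma_k}\le\|m_j-s_\infty\|\le C_0\bigl(\|z_j-p\|+\|e_j\|\bigr),$$
where $C_0$ depends only on $\kappa$ and the Lipschitz constant of $c$. Thus, on $\mathcal E_h$, either at least half of the events $\mathcal A_j$ occur, or $Z_k\ge(M-2)/(2C_0)$. By (5.12),
$$\mathbb P(\mathcal E_h)\le\limsup_{k=2^l\to\infty}\mathbb P\Bigl(Z_k\ge\frac{M-2}{2C_0}\Bigr).$$
Letting $M\to\infty$ and applying Lemma 5.5 gives $\mathbb P(\mathcal E_h)=0$. ∎

### 5.5. Residual rates after identification

For componentwise constraints, strict complementarity eventually confines the signal to one linear branch of the projection. The bias therefore removes the degeneracy that produces it.

**Corollary 5.7 (Full residual).** In Corollary 4.4, let $\mathcal K=\{0\}^{m_e}\times\mathbb R_+^{m_i}$ and $1/2<b\le2a-1$. Put $\bar z_T=T^{-1}\sum_{k<T}z_k$. Then
$$\mathcal R(z_T)=O_{\mathbb P}(\alpha_T),\qquad\mathcal R(\bar z_T)=O_{\mathbb P}(1/T).$$
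This applies to every solvable linear program and every step sequence of [1].

*Proof.* Fix a strictly complementary point $q_\circ$, and write $A=J_c$. Let $\Pi$ be the coordinate projection onto the equalities and the inequalities with positive multiplier at $q_\circ$. Since $\mathcal Z^\star$ is a product, $\Pi u_q=u_q$ and $\Pi c_q=0$ for every $q\in\mathcal Z^\star$.

Replacing $P$ by $\Pi$ in $F$ gives an affine map $\mathsf M(z-q_\circ)$. It vanishes on $\mathcal Z^\star$ and agrees with $F$ near every strictly complementary point. Let $\mathsf Q$ be the orthogonal projection onto $\mathcal V^\perp$, with $\mathcal V$ as in Lemma 5.4. Then $\mathsf M=\mathsf M\mathsf Q$.

Let $\mathsf M_0$ be the restriction of $\mathsf Q\mathsf M$ to $\mathcal V^\perp$. Its eigenvalues have negative real parts. Indeed, solutions of $\dot z=F(z)$ starting near $q_\circ$ stay near it, because $\mathscr D_{q_\circ}\ge0$. Those with $u(0)\in\mathcal C$ converge to a KKT point [1, Theorem 3.4]. Their initial displacements span $\mathbb R^{n+m}$, so $e^{t\mathsf M_0}\to0$.

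Define
$$\mathsf By=\mathsf Q(-A^\top\Pi y,\kappa\Pi y),\qquad v_k=\mathsf Q(z_k-q_\circ)+\theta_k\mathsf By_k .$$
Since $\mathsf Bc_{q_k}=0$, we have $\|\mathsf By_k\|\le C(\delta_k+\|e_k\|)$. By Corollary 4.4, $\lambda_k=\Pi s_k$ for all large $k$. For those $k$, (5.9) gives
$$v_{k+1}=v_k+\alpha_k(\mathsf M_0v_k+\zeta_k+\rho_k), \tag{5.13}$$
where $\zeta_k=\mathsf B\varepsilon_{k+1}+\mathsf Q(-\xi_k,0)$ is a martingale difference and
$$\rho_k=-\theta_k\mathsf M_0\mathsf By_k-\alpha_k^{-1}(\theta_k-\theta_{k+1})\mathsf By_{k+1}+\mathsf BA(x_{k+1}-x_k).$$
Put $E_k=\chi_\infty(\|\rho_k\|+\theta_k\|\mathsf By_k\|)$. Lemma 5.3 and (5.1) give
$$\|E_k\|_{L^2}\le C\bigl(\theta_k\sqrt{t_k\gamma_k}+\alpha_k\bigr)\le C\sqrt{\alpha_k},\qquad\sum_{j=k}^{2k-1}\mathbb EE_j\le Ck\bigl(\theta_k\sqrt{\gamma_k}+\alpha_k\bigr)\le C\sqrt k .$$

Let $v_k'$ solve (5.13) for all $k\ge k_0$, starting from zero, with inputs $\chi_k\zeta_k$ and $\chi_\infty\rho_k$. Stability of $\mathsf M_0$ gives
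$$\Bigl\|\prod_{j=l}^{k-1}(I+\alpha_j\mathsf M_0)\Bigr\|\le C\exp\Bigl(-\mu\sum_{j=l}^{k-1}\alpha_j\Bigr).$$
Variation of constants and orthogonality of the martingale terms then give $\|v_k'\|_{L^2}\le C\sqrt{\alpha_k}$. On $\{\chi_\infty=1\}$, the difference $v_k-v_k'$ eventually solves the homogeneous recursion, so it decays faster than any power. Hence $\mathsf Q(z_T-q_\circ)=O_{\mathbb P}(\sqrt{\alpha_T})$.

For the averages, write
$$\mathsf M_0\sum_{k=k_0}^{T-1}v_k'=\sum_{k=k_0}^{T-1}\frac{v_{k+1}'-v_k'}{\alpha_k}-\sum_{k=k_0}^{T-1}(\chi_k\zeta_k+\chi_\infty\rho_k).$$
Summation by parts bounds the first sum on the right by $C\alpha_T^{-1/2}\le C\sqrt T$ in $L^1$. The second sum and $\sum_{k=k_0}^{T-1}E_k$ are also $O(\sqrt T)$ in $L^1$. Thus $\mathsf Q(\bar z_T-q_\circ)=O_{\mathbb P}(T^{-1/2})$.

Both $z_T$ and $\bar z_T$ converge to $p$, and $F(z)=\mathsf M\mathsf Q(z-q_\circ)$ near $p$. This proves both rates. ∎

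The order $1/T$ is that of the squared error in estimating a mean. This estimation problem already occurs in maximizing $x$ subject to a sampled upper bound.

## 6. Conclusion

The equilibrium bias left by recursive estimation vanishes, but it changes which KKT points can be limits. Under an error bound, or under quadratic growth of the dissipation with $b=2(1-a)$, only maximally complementary points remain. This yields strictly complementary solutions of linear programs, and of semidefinite and second order cone programs that have them, from Euclidean projections and a fixed number of samples per step.

The results are asymptotic and do not bound the complementarity margin or the identification time. We have not shown that the lower limit $b\ge2(1-a)$ is necessary. Semidefinite programs without a strictly complementary solution are covered only when they satisfy (QG).

## Appendix A. Growth conditions for quadratic conic programs

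*Proof of Proposition 3.3.* If $\mathcal K$ is polyhedral, then $F$ is piecewise affine. By Robinson's theorem [17], there are $\epsilon,C>0$ such that $\delta(z)\le C\|F(z)\|$ whenever $\|F(z)\|\le\epsilon$. On a bounded set, a larger constant covers the remaining points. This proves (EB).

For part 2, we use the facial estimate underlying Sturm's error bound [18]. For $w\in\mathcal K_0$ and $v$ in a bounded subset of $\mathcal K_0$,
$$\operatorname{dist}(v,\mathcal K_0\cap w^\perp)^2\le C\langle v,w\rangle. \tag{A.1}$$
It suffices to check each block. The claim is immediate if $w$ is zero or interior. The boundary cases are as follows.

- *Second order cone.* Rotate and scale so that $w=(1,1,0,\ldots,0)$. Then $\|v-v_0(1,-1,0,\ldots,0)\|^2\le2v_0(v_0+v_1)$.
- *Semidefinite cone.* Choose a basis with $w=\operatorname{diag}(0,w_2)$ and $w_2\succ0$. Since $\|v_{12}\|_F^2\le\operatorname{tr}v_{11}\operatorname{tr}v_{22}$, the squared distance is at most $2\operatorname{tr}v\operatorname{tr}v_{22}\le C\langle v,w\rangle$.

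Let $q_\circ$ be strictly complementary. Define the faces $\mathcal C_\circ=\mathcal C\cap c_{q_\circ}^\perp$ and $\mathcal K_\circ=\mathcal K\cap u_{q_\circ}^\perp$. Strict complementarity gives $u_{q_\circ}\in\operatorname{ri}\mathcal C_\circ$ and $-c_{q_\circ}\in\operatorname{ri}\mathcal K_\circ$, so the two faces are orthogonal. Consider the affine set
$$\mathcal H=\{(x,u,w):\nabla_xL(x,u)=0,\ w=-c(x)\}$$
and the closed convex set $\mathcal G=\mathbb R^n\times\mathcal C_\circ\times\mathcal K_\circ$. Every point of $\mathcal H\cap\mathcal G$ yields a KKT point, and $\mathcal H$ meets $\operatorname{ri}\mathcal G$.

Under this last condition, the distance to $\mathcal H\cap\mathcal G$ is bounded on bounded sets by a constant times the sum of the distances to $\mathcal H$ and $\mathcal G$ [19]. Evaluating at $(x,u,-c(x))$ gives
$$\delta(z)\le C\bigl(\|\nabla_xL(x,u)\|+\operatorname{dist}(u,\mathcal C_\circ)+\operatorname{dist}(-c(x),\mathcal K_\circ)\bigr).$$
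With $\nu=u+c(x)-\lambda\in-\mathcal K$, we have
$$\nabla_xL(x,u)=G-J_c^\top d,\qquad u=\lambda-d,\qquad c(x)=\nu+d .$$
Applying (A.1) to $\lambda$ and to $-\nu$ gives $\delta(z)^2\le C\bigl(\mathcal R(z)+\Phi_{q_\circ}(u+c(x))\bigr)$. Lemma 3.2 now gives (QG). ∎
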